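\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\LATE}{LATE}
\DeclareMathOperator{\LIV}{LIV}
\DeclareMathOperator{\dist}{dist}
\newcommand{\zl}{\underline{z}}
\newcommand{\zu}{\bar{z}}
\newcommand{\tL}{\widetilde{\mathrm{LATE}}}
\newcommand{\tT}{\widetilde{\mathrm{LATT}}}
\newcommand{\tU}{\widetilde{\mathrm{LATUT}}}

\begin{document}
\title{Marginal Treatment Effects, Monotonicity, and Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does the robustness of marginal treatment effect (MTE) analysis to monotonicity violations survive covariates? Without covariates, the MTE-based LATE needs monotonicity only between the two extreme instrument values \citep{sigstad}. I impose this condition in every covariate cell, let covariates enter a correctly specified outcome regression additively, and average the MTE curve over the pooled support of the propensity score. With an unrestricted curve, the result can be negative when all treatment effects are positive, unless some of the cells' propensity ranges tile the pooled support exactly. If the covariates slide a range of fixed width continuously across a support $N$ times as wide, a regression of degree $k$ in the propensity score guarantees the right sign if and only if $N$ is an integer or $k\leq2\lfloor N\rfloor$. Beyond this threshold, no estimand that is correct in the Roy model has that guarantee.
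\end{abstract}

\section{Introduction}

Marginal treatment effect (MTE) analysis \citep{hv99,hv05} is derived under \citet{ia} monotonicity. In a random-judge design, this assumption says that a stricter judge treats every defendant whom a more lenient judge treats. \citet{sigstad} shows that one of the main outputs of the analysis needs much less. The MTE-based local average treatment effect (LATE) is the integral of a derivative, so it depends only on the strictest and the most lenient judge. It is correct whenever monotonicity holds for this one pair, a condition that fares well in evidence from judicial panels \citep{panels}.

That argument sets covariates aside. Applications usually include them, restrict how they enter the outcome regression, and trace out one MTE curve over the pooled support of the propensity score (\emph{e.g.}, \citealt{chv,andresen}). The two ends of the pooled support then typically belong to different covariate cells, such as the most lenient judge facing a minor offense and the strictest judge facing a serious one. In this note, I determine how much of the robustness remains. I assume monotonicity between the extreme judges in every cell and a correctly specified additive regression. I ask only that the MTE-based LATE be \emph{weakly causal}: nonnegative whenever every treatment effect is.

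I start with an unrestricted MTE curve. The estimand is weakly causal if and only if the propensity ranges of some cells fit end to end and fill the pooled support exactly. Overlap between the ranges is not enough. If the curve lies in $[-1,1]$, as the standard model requires for a binary outcome, the worst case over all designs is an estimand of $-1/3$ for a treatment that lowers nobody's outcome.

My main result concerns regressions that are polynomial in the propensity score. Suppose the ranges vary continuously over a connected set of covariate values and that $M$ of them are needed to cover the pooled support. Then the estimand is weakly causal up to degree $2(M-1)$. This bound is sharp for every $M\geq2$. With an additive first stage and a pooled support $N$ times as wide as each range, the estimand is weakly causal at degree $k$ exactly when $N$ is an integer or $k\leq2\lfloor N\rfloor$. Thus, if covariates move the propensity score, but by less than the judges do, a linear MTE curve is safe and a quadratic one is not. In one such example, fewer than four percent of agents violate monotonicity, the average effect for compliers is $0.10$, and the MTE-based LATE is $-0.10$.

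These failures cannot be avoided by a better method for the same target. Each counterexample produces the same data as a Roy model in which the target really is negative. Within the threshold, on the other hand, the MTE curve can be skipped: the estimand is a convex combination of a few Wald ratios between extreme judges, with weights that depend only on the first stage and the degree.

The criterion of weak causality is from \citet{bbmt}. They and \citet{sloczynski} show how covariates can give linear IV estimands the wrong sign, and \citet{ren} shows that misspecified separability can do the same to MTE-based estimands. The mechanism here is different. The regression is correctly specified, and the problem disappears under full Imbens-Angrist monotonicity. Mathematically, the closest results are the chord theorems of \citet{levy} and \citet{levit}, which concern ranges of equal width. I indicate below which special cases are theirs.

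\section{Extreme-Pair Monotonicity with Covariates}

Let $D\in\{0,1\}$ be a treatment, $Y(0)$ and $Y(1)$ potential outcomes with finite means, $Y=Y(D)$, and $\beta\equiv Y(1)-Y(0)$. Call each value $x$ of the covariates $X$ a \emph{cell}. There may be finitely or infinitely many. In cell $x$, the instrument $Z$ has support $I_{x}=[a_{x},b_{x}]$ with $a_{x}<b_{x}$, which I call the cell's \emph{range}. An agent in cell $x$ has a response type $S:I_{x}\rightarrow\{0,1\}$ and receives treatment $D=S(Z)$.

The \emph{design} consists of the distribution of $X$ and the distribution of $Z$ in each cell. A \emph{population} specifies the distribution of $(Y(0),Y(1),S)$ in each cell. I treat the distribution of $(Y,D)$ given $X=x$ and $Z=z$ as known for all $x$ and $z\in I_{x}$. These distributions are the \emph{data}, and an \emph{estimand} is any function of the data and the design. Unless stated otherwise, the following assumptions are maintained.

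\begin{assumption}
\label{a:iv}(Valid instrument, labeled by its propensity). $\{Y(0),Y(1),S\}\perp Z\mid X$, and $\E[S(z)\mid X=x]=z$ for all $x$ and $z\in I_{x}$.
\end{assumption}

\begin{assumption}
\label{a:ranges}(Ranges). The set $W\equiv\{(a_{x},b_{x})\}_{x}\subset\mathbb{R}^{2}$ is compact. The union of the ranges is an interval $[\zl,\zu]\subset(0,1)$, and finitely many ranges suffice to cover it.
\end{assumption}

\begin{assumption}
\label{a:add}(Additivity). $\E[Y\mid X=x,Z=z]=c(x)+K(z)$ for all $x$ and $z\in I_{x}$, where $K$ is Lipschitz on $[\zl,\zu]$.
\end{assumption}

Write $L\equiv\zu-\zl$ for the width of the \emph{pooled support} $[\zl,\zu]$ and $M$ for the smallest number of ranges that cover it. The data determine $K$ up to a constant. The reported MTE curve is the local IV curve $\LIV\equiv K'$, and the MTE-based LATE is
\[
\tL\equiv\frac{1}{L}\int_{\zl}^{\zu}\LIV(u)\,du=\frac{K(\zu)-K(\zl)}{L}.
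\]
The usual justification is a \emph{Roy population}: $S(z)=\mathbf{1}[U\leq z]$, where $U$ is uniform on $[0,1]$ in every cell and $\E[\beta\mid U=u,X=x]$ does not depend on $x$. In such a population, $\tL=\E[\beta\mid\zl<U\leq\zu]$. I replace this model with the condition of \citet{sigstad}, imposed cell by cell.

\begin{defn}[Extreme-Pair Monotonicity]
In every cell $x$, all agents have $S(b_{x})\geq S(a_{x})$.
\end{defn}

This is the version of the condition that panel votes can inform, since it compares two actual judges on the same case. By Assumptions \ref{a:iv} and \ref{a:add},
\begin{equation}
K(z')-K(z)=\E\left[\beta\left(S(z')-S(z)\right)\mid X=x\right]\quad\text{for all }z,z'\in I_{x}.\label{eq:diff}
\end{equation}
Under extreme-pair monotonicity, Sigstad's result therefore holds within each cell:
\[
\LATE_{x}\equiv\E[\beta\mid S(a_{x})=0,S(b_{x})=1,X=x]=\frac{K(b_{x})-K(a_{x})}{b_{x}-a_{x}}.
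\]
The question is what happens when the cells are pooled.

\begin{defn}[Weak Causality]
Fix a design. $\tL$ is \emph{weakly causal} if $\tL\geq0$ in every population that satisfies extreme-pair monotonicity and has $\beta\geq0$ for all agents. It is \emph{weakly causal at degree $k\geq1$} if this holds for all such populations in which $K$ is a polynomial of degree at most $k$ on $[\zl,\zu]$.
\end{defn}

Under Imbens-Angrist monotonicity in every cell, (\ref{eq:diff}) and $\beta\geq0$ make $K$ nondecreasing, so $\tL\geq0$ in every design. Any failure of weak causality is thus a cost of weakening monotonicity.

My running example is the \emph{additive design} $Z=h(X)+\ell$. Here judge stringency $\ell$ is independent of $X$ and its support is an interval of width $w$, while $h(X)$ takes every value in a closed interval. The ranges are then all the intervals of width $w$ in $[\zl,\zu]$. With $N\equiv L/w$, we have $M=\lceil N\rceil$.

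\subsection{Using an Unrestricted MTE Curve}

Say that the design is \emph{tiled} if there are cells $x_{1},\dots,x_{m}$ with $a_{x_{1}}=\zl$, $b_{x_{m}}=\zu$, and $b_{x_{i}}=a_{x_{i+1}}$ for $i<m$. In a tiled design, $\tL$ is an average of the $\LATE_{x_{i}}$ weighted by the widths of the ranges. The distance from a tiling is
\begin{equation}
\gamma\equiv\inf\sum_{i=0}^{m}|a_{i+1}-b_{i}|,\label{eq:gamma}
\end{equation}
where the infimum is over $m\geq0$ and $(a_{1},b_{1}),\dots,(a_{m},b_{m})\in W$, with $b_{0}\equiv\zl$ and $a_{m+1}\equiv\zu$. Both gaps and overlaps count toward $\gamma$.

\begin{thm}
\label{t:free}(Unrestricted MTE curves).
\begin{description}
\item[i)] $\tL$ is weakly causal if and only if the design is tiled. This holds if and only if $\gamma=0$.
\item[ii)] Under extreme-pair monotonicity, $\beta\geq0$, and $|\LIV|\leq1$,
\[
\tL\geq-\frac{\gamma}{L}\geq-\frac{1}{3}.
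\]
If $\gamma\leq\min\{\zl,1-\zu\}$, the first bound is attained with a binary outcome, by a population that has the same data as a Roy population.
\item[iii)] In the additive design, $\gamma/L=\dist(N,\mathbb{Z})/N$.
\end{description}
\end{thm}

The restriction $|\LIV|\leq1$ is the slope restriction that \citet{fll} test when the outcome is binary. It limits the damage but does not remove it. In the additive design with pooled support $[0.35,0.65]$ and $w=0.2$, the value $-1/3$ is attained. The worst case shrinks to zero as $N$ grows, but it equals zero only at integers.\footnote{In the additive design, part i) is an inequality version of the universal chord theorem of \citet{levy}. \citet{bdd} give an exposition that includes a piecewise linear example with $N=3/2$.}

Assuming monotonicity for a few more judges does not generally help. The proof of part i) applies with $W$ replaced by any compact set of within-cell pairs $a<b$ for which monotonicity is assumed. In the additive design, suppose monotonicity holds for a fixed finite list of judge pairs with stringency differences $w_{1},\dots,w_{r}>0$. Weak causality then requires $L$ to be a sum of nonnegative integer multiples of the $w_{j}$. Thus one pair of judges is enough without covariates, while with covariates any given finite list fails for all but finitely many values of $L$.

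\subsection{Using a Polynomial MTE Curve}

In practice $K$ is often a low-degree polynomial, with degree $k$ corresponding to an MTE curve of degree $k-1$. This restriction restores weak causality, up to a point.

\begin{thm}
\label{t:poly}(Polynomial MTE curves).
\begin{description}
\item[i)] In every design, $\tL$ is weakly causal at degree $2$.
\item[ii)] If $W$ is path connected, $\tL$ is weakly causal at every degree $k\leq2(M-1)$.
\item[iii)] If $M>1$ and some point lies in the interior of every range, $\tL$ is weakly causal at degree $k$ if and only if $k\leq2$.
\item[iv)] In the additive design, $\tL$ is weakly causal at degree $k$ if and only if $N$ is an integer or $k\leq2\lfloor N\rfloor$.
\end{description}
\end{thm}

Part ii) covers, for instance, a probit or logit first stage $Z=F(h(X)+\ell)$ with $h(X)$ and $\ell$ as in the additive design. The reason behind it is that a wrong sign requires oscillation. If $K$ weakly rises across every range but falls across the pooled support, it must cross some level at least $2M-1$ times. Part iv) shows that a polynomial of degree exactly $2M-1$ can do this, so part ii) cannot be improved for any $M\geq2$.\footnote{The ``if'' half of part iv) also follows from \citet{levit}, who shows that a continuous function vanishing at $0$ and $L$ with $j$ sign changes has horizontal chords of all lengths up to $L/\lfloor(j+3)/2\rfloor$. Part ii) allows ranges of unequal width, including nested ones. For the ``only if'' half, I take the Rodrigues formula for Hahn polynomials (see \citealt{nsu}) and let the number of support points be a non-integer.} Part iii) does not require connectedness. It applies, for example, to finitely many courts whose ranges all overlap around a common point, as long as no court spans the pooled support.

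To see the size of the problem, let $X$ be uniform on $[0.35,0.45]$ and let $Z$ be uniform on $[X,X+0.2]$, so that $N=3/2$. Take
\[
\LIV(z)=0.35-60(z-0.5)^{2}.
\]
On the pooled support, $|\LIV|\leq1$ and $\max K-\min K<0.036$. Lemma \ref{l:pop} in the appendix then gives a population with this curve, a binary outcome, $\beta\geq0$, and extreme-pair monotonicity. Fewer than $3.6$ percent of its agents violate Imbens-Angrist monotonicity. The average of $\LIV$ over $[y-s,y+s]$ is
\begin{equation}
0.35-60(y-0.5)^{2}-20s^{2}.\label{eq:ex}
\end{equation}
Hence $\LATE_{x}=60(x-0.35)(0.45-x)\geq0$. All cells have the same complier share, so the average effect for compliers is $\E[\LATE_{X}]$, and
\[
\E[\LATE_{X}]=0.10\qquad\text{while}\qquad\tL=-0.10.
\]
No specification test can detect the problem, because a Roy population has the same data. Moreover, 2SLS has nonnegative weights in every cell of this example.\footnote{Expression (\ref{eq:ex}) is nonnegative whenever $y$ is the midpoint of a range and $s\leq0.1$. By Lemma \ref{l:pop}, every agent then has $S(y+s)\geq S(y-s)$. Each agent's treatment thus has a nonnegative covariance with $Z$ within the cell, which is the average monotonicity condition of \citet{fll}.}

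\subsection{Using Other MTE-Based Estimands}

\citet{sigstad} also studies local effects on the treated and on the untreated. With the pooled distribution of $Z$, his estimands become
\[
\tT\equiv\frac{\E[K(Z)]-K(\zl)}{\E[Z]-\zl},\qquad\tU\equiv\frac{K(\zu)-\E[K(Z)]}{\zu-\E[Z]}.
\]
His conditions for these estimands compare one extreme judge with all other judges. Unlike extreme-pair monotonicity, they preserve the sign in every design and for every $K$.

\begin{prop}
\label{p:latt}Suppose $\beta\geq0$. If all agents in every cell $x$ have $S(z)\geq S(a_{x})$ for all $z\in I_{x}$, then $\tT\geq0$ and $\tL\geq0$. If instead they have $S(b_{x})\geq S(z)$ for all $z\in I_{x}$, then $\tU\geq0$ and $\tL\geq0$.
\end{prop}

Many applications also interact the covariates with the propensity score:
\begin{equation}
\E[Y\mid X=x,Z=z]=c(x)+\delta(x)z+K(z).\label{eq:int}
\end{equation}
The MTE-based LATE is then $\E[\delta(X)]+(K(\zu)-K(\zl))/L$. My counterexamples have $\delta=0$, so they still apply. The positive results do not carry over when $\delta$ is unrestricted, as with a full set of court dummies. Write $\mu_{j}(I)$ for the $j$th moment of the uniform distribution on an interval $I$.

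\begin{prop}
\label{p:int}Replace Assumption \ref{a:add} with (\ref{eq:int}), where $\delta$ is any bounded measurable function. The MTE-based LATE is weakly causal at degree $k$ if and only if $\E[\mu_{j}(I_{X})]=\mu_{j}([\zl,\zu])$ for $j=1,\dots,k-1$.
\end{prop}

With such interactions, even a linear MTE curve is safe only if the average midpoint of the ranges equals the midpoint of the pooled support.\footnote{This estimand also extrapolates each $\delta(x)$ beyond the range of cell $x$, so its failures need not be due to monotonicity violations alone. This is why I state the main results under Assumption \ref{a:add}.}

\subsection{Preserving the Sign without MTE}

Could another estimand agree with MTE analysis when the Roy model is right and keep the correct sign when only extreme-pair monotonicity holds? The next result shows that the thresholds above bind for every estimand. It also gives a direct estimand within them.

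\begin{thm}
\label{t:any}(Estimands other than the MTE-based one). Fix a design and a degree $k$.
\begin{description}
\item[i)] Suppose $\tL$ is weakly causal at degree $k$. Then there are cells $x_{1},\dots,x_{k}$ and weights $\lambda_{i}\geq0$ summing to one such that
\begin{equation}
\sum_{i=1}^{k}\lambda_{i}\mu_{j}(I_{x_{i}})=\mu_{j}([\zl,\zu])\quad\text{for }j=1,\dots,k-1.\label{eq:mom}
\end{equation}
For any such cells and weights, the estimand
\[
\theta\equiv\sum_{i=1}^{k}\lambda_{i}\frac{\E[Y\mid X=x_{i},Z=b_{x_{i}}]-\E[Y\mid X=x_{i},Z=a_{x_{i}}]}{b_{x_{i}}-a_{x_{i}}}
\]
equals $\tL$ whenever $K$ has degree at most $k$. Under extreme-pair monotonicity, $\theta=\sum_{i}\lambda_{i}\LATE_{x_{i}}$ even if Assumption \ref{a:add} fails.
\item[ii)] Suppose $\tL$ is not weakly causal at degree $k$. Take any estimand that equals $\E[\beta\mid\zl<U\leq\zu]$ in all Roy populations in which $K$ has degree at most $k$. This estimand is negative in some population with extreme-pair monotonicity, $K$ of degree at most $k$, and $\beta>0$ for every agent. If the design is not tiled, the same holds with the degree restrictions removed.
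\end{description}
\end{thm}

Condition (\ref{eq:mom}) involves only the first stage, and it has a solution exactly when $\tL$ is weakly causal at degree $k$. With finitely many cells, checking it is a linear program.\footnote{In numerical analysis, a solution of (\ref{eq:mom}) is an interval quadrature formula with nonnegative weights. See \citet{bp} for Gaussian formulas with intervals of prescribed lengths.} In the additive design with $N\geq2$ and $k\leq4$, two cells suffice: put equal weight on the two ranges centered at $(\zl+\zu)/2\pm\sqrt{(L^{2}-w^{2})/12}$.

Beyond the threshold, one can strengthen monotonicity as in Proposition \ref{p:latt} or change the target. One alternative target is the average of $\LATE_{x}$ weighted by the number of compliers in each cell, as in \citet{frolich}. In the additive design, another is the average of $\LIV$ after trimming the pooled support to an integer multiple of $w$.

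\section{Conclusions}

Monotonicity between the extreme judges justifies the MTE-based LATE within a covariate cell. When cells are pooled in an additive regression, it guarantees the right sign only under further conditions: the ranges must tile the pooled support, or the MTE curve must be restricted. For polynomial curves, I have found the exact admissible degree in the additive design and in designs whose ranges share an interior point. No estimand that is correct in the Roy model does better. For other path-connected designs, Theorem \ref{t:poly} gives a sufficient degree and (\ref{eq:mom}) gives an exact criterion, but I do not have a closed form. All results concern estimands, and sampling error remains to be studied.

\appendix

\section{Proofs}

Call a Lipschitz function $K$ on $[\zl,\zu]$ \emph{reversing} if $K(b)\geq K(a)$ for all $(a,b)\in W$ and $K(\zu)<K(\zl)$. The first lemma turns such functions into populations.

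\begin{lem}
\label{l:pop}Let $K$ be $1$-Lipschitz on $[\zl,\zu]$ with $\min K=0$ and $\max K=\pi\leq\min\{\zl,1-\zu\}$. There are two populations with binary outcomes that satisfy Assumptions \ref{a:iv} and \ref{a:add} with this $K$ and have the same data. Population A is a Roy population. In population B, $\beta\geq0$, at most a share $\pi$ of agents violate Imbens-Angrist monotonicity, and every agent has $S(z')\geq S(z)$ whenever $z'>z$ and $K(z')\geq K(z)$.
\end{lem}

\begin{proof}
In both populations, agents are drawn independently of $(X,Z)$. Response types are defined on $[\zl,\zu]$ and then restricted to $I_{X}$.

\emph{Population A.} Extend $K$ to $[0,1]$ by setting $K(0)=0$ and $K(1)=\pi$ and interpolating linearly. The extension is $1$-Lipschitz because $\pi\leq\min\{\zl,1-\zu\}$. Let $U$ be uniform on $[0,1]$ and $S(z)=\mathbf{1}[U\leq z]$. Given $U$, let $Y(1)$ be Bernoulli with mean $(1+K'(U))/2$, and let $Y(0)=1-Y(1)$. Given $X=x$ and $Z=z$, we get $\Pr[D=1]=z$ and
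\begin{equation}
\Pr[Y=1,D=1]=\frac{z+K(z)}{2},\qquad\Pr[Y=1,D=0]=\frac{1-\pi-z+K(z)}{2}.\label{eq:data}
\end{equation}
The two probabilities sum to $(1-\pi)/2+K(z)$, so Assumption \ref{a:add} holds.

\emph{Population B.} Let $V$ be uniform on $[0,1]$. Independently of $V$, an agent is \emph{helped} with probability $\pi$. Helped agents have
\[
Y(0)=0,\qquad Y(1)=1,\qquad S(z)=\mathbf{1}[\pi V<K(z)].
\]
For all other agents, $Y(0)=Y(1)$ is an independent fair coin and
\[
S(z)=\mathbf{1}[(1-\pi)V<z-K(z)].
\]
On $[\zl,\zu]$ we have $0\leq K(z)\leq\pi$ and $0\leq z-K(z)\leq1-\pi$. The treated agents therefore have mass $K(z)$ in the first group and mass $z-K(z)$ in the second. This gives $\Pr[D=1]=z$ and (\ref{eq:data}). Since $z-K(z)$ is nondecreasing, only helped agents can violate monotonicity between $z<z'$, and only if $K(z')<K(z)$.
\end{proof}

\begin{lem}
\label{l:rev}$\tL$ is weakly causal if and only if no function is reversing. Moreover, the following are equivalent: (a) $\tL$ is weakly causal at degree $k$; (b) no polynomial of degree at most $k$ is reversing; (c) condition (\ref{eq:mom}) holds for some cells and some nonnegative weights summing to one.
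\end{lem}

\begin{proof}
If extreme-pair monotonicity holds, $\beta\geq0$, and $\tL<0$, then $K$ is reversing by (\ref{eq:diff}). Conversely, a reversing function stays reversing, and keeps its degree if it is a polynomial, when we subtract its minimum and multiply by a small positive constant. Lemma \ref{l:pop} then applies, and population B has extreme-pair monotonicity, $\beta\geq0$, and $\tL<0$. This proves the first claim and the equivalence of (a) and (b).

If (c) holds and $K$ has degree at most $k$, the average of $K'$ over $[\zl,\zu]$ is a convex combination of its averages over the $I_{x_{i}}$. So $K$ is not reversing. Now suppose (c) fails, and let $\mu(I)\equiv(\mu_{1}(I),\dots,\mu_{k-1}(I))$. By Carath\'eodory's theorem, $\mu([\zl,\zu])$ lies outside the convex hull of $\{\mu(I_{x})\}_{x}\subset\mathbb{R}^{k-1}$. This hull is compact because $W$ is. A strictly separating hyperplane gives a polynomial of degree at most $k-1$ whose average is positive over every range and negative over $[\zl,\zu]$. Its antiderivative is reversing, so (b) fails.
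\end{proof}

\begin{proof}
(Theorem \ref{t:free}.) \emph{Part i).} Call the sum in (\ref{eq:gamma}) the \emph{cost} of a sequence. For any sequence and any function $K$,
\begin{equation}
K(\zu)-K(\zl)=\sum_{i=1}^{m}\left[K(b_{i})-K(a_{i})\right]+\sum_{i=0}^{m}\left[K(a_{i+1})-K(b_{i})\right].\label{eq:tel}
\end{equation}
Taking $K(z)=z$ shows that the cost is at least $|L-\sum_{i=1}^{m}(b_{i}-a_{i})|$. By compactness, the widths $b-a$ are bounded away from zero on $W$. So only finitely many $m$ matter in (\ref{eq:gamma}), and the infimum is attained. Thus $\gamma=0$ if and only if the design is tiled. In that case, (\ref{eq:tel}) shows that no function is reversing.

Suppose $\gamma>0$. Define $d(z)$ as the infimum in (\ref{eq:gamma}) with $a_{m+1}=z$ in place of $a_{m+1}=\zu$. This is a shortest-path distance. It is $1$-Lipschitz, with $d(\zl)=0$ and $d(\zu)=\gamma$. For $(a,b)\in W$, appending $(a,b)$ to a sequence that ends at $a$ gives a sequence that ends at $b$ and has the same cost. So $d(b)\leq d(a)$, and
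\[
K^{*}\equiv\gamma-\min\{d,\gamma\}
\]
is reversing. Lemma \ref{l:rev} completes the proof.

\emph{Part ii).} The first sum in (\ref{eq:tel}) is nonnegative by (\ref{eq:diff}). The second is at least minus the cost, since $|K'|\leq1$. Hence $\tL\geq-\gamma/L$. The function $K^{*}$ is $1$-Lipschitz with maximum $\gamma$ at $\zl$ and minimum $0$ at $\zu$. Lemma \ref{l:pop} with $\pi=\gamma$ shows that the bound is attained.

It remains to show that $\gamma\leq L/3$. Take a cover by $M$ ranges. None of them is redundant, so they can be ordered with both endpoints increasing, $a_{1}=\zl$, $b_{M}=\zu$, $a_{i+1}\leq b_{i}$, and $b_{i}<a_{i+2}$. Let $L_{o}$ and $L_{e}$ be the total widths of the odd-numbered and the even-numbered ranges. The sequence of odd-numbered ranges costs $L-L_{o}$. The sequence of even-numbered ranges costs $L-L_{e}$. The full sequence costs $L_{o}+L_{e}-L$. These three costs sum to $L$, so one of them is at most $L/3$.

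\emph{Part iii).} By the bound in part i), a sequence of $m$ ranges costs at least $|L-mw|$. Laying $\lfloor N\rfloor$ ranges end to end from $\zl$ costs $(N-\lfloor N\rfloor)w$. Appending $[\zu-w,\zu]$ changes the cost to $(\lfloor N\rfloor+1-N)w$. Hence $\gamma=w\dist(N,\mathbb{Z})$.
\end{proof}

\begin{proof}
(Theorem \ref{t:poly}.) Throughout, I use Lemma \ref{l:rev}.

\emph{Part i).} A range that contains $\zl$ has midpoint at most $(\zl+\zu)/2$. A range that contains $\zu$ has midpoint at least $(\zl+\zu)/2$. Some mixture of the two satisfies (\ref{eq:mom}) with $k=2$.

\emph{Part ii).} Let $K$ be a reversing polynomial. I show that its degree is at least $2M-1$. Choose $v$ with $K(\zu)<v<K(\zl)$ that is not a critical value of $K$. Then $K-v$ changes sign at each of its zeros, so it has an odd number of zeros $y_{1}<\dots<y_{2r+1}$ in $(\zl,\zu)$. Put $y_{0}=\zl$ and $y_{2r+2}=\zu$. The connected components of $\{z\in[\zl,\zu]:K(z)\geq v\}$ are
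\[
H_{j}=[y_{2j},y_{2j+1}],\qquad j=0,\dots,r.
\]
It suffices to show that each interval $[y_{2j},y_{2j+2}]$ lies within a single range. Then $M\leq r+1$, and $K$ has degree at least $2r+1\geq2M-1$.

Let $(a(t),b(t))$, $t\in[0,1]$, be a path in $W$ with $a(0)=\zl$ and $b(1)=\zu$. Fix $j$. Since $K(a(1))\leq K(\zu)<v$, we have $a(1)\notin H_{j}$. If $a(1)<y_{2j}$, the range $[a(1),\zu]$ contains $[y_{2j},y_{2j+2}]$.

Otherwise $a(1)>y_{2j+1}$. Let $t_{2}$ be the first time at which $a(t)=y_{2j+1}$. Let $t_{1}$ be the last time before $t_{2}$ at which $a(t)=y_{2j}$. For $t\in[t_{1},t_{2}]$ we have $a(t)\in H_{j}$, and thus $K(b(t))\geq K(a(t))\geq v$. By continuity, $b(t)$ stays in one component $H_{i}$ during this time. Since $b(t_{2})>a(t_{2})=y_{2j+1}$, we must have $i\geq j+1$. Hence $b(t_{1})\geq y_{2j+2}$, and $[a(t_{1}),b(t_{1})]$ contains $[y_{2j},y_{2j+2}]$.

\emph{Part iii).} By part i), it suffices to show that (\ref{eq:mom}) has no solution for $k=3$. Let $z^{*}$ be the common interior point. For any cells and weights, let
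\[
\rho(u)\equiv\sum_{i}\lambda_{i}\frac{\mathbf{1}[u\in I_{x_{i}}]}{b_{x_{i}}-a_{x_{i}}}.
\]
This density is nondecreasing to the left of $z^{*}$ and nonincreasing to the right. It exceeds $1/L$ near $z^{*}$, because $M>1$ makes every range narrower than $L$. So $\{\rho>1/L\}$ is an interval with endpoints $u_{1}<u_{2}$. Therefore
\[
\int_{\zl}^{\zu}(u-u_{1})(u_{2}-u)\left(\rho(u)-\frac{1}{L}\right)du>0,
\]
as the integrand is nonnegative everywhere and positive on $(u_{1},u_{2})$. Under (\ref{eq:mom}) with $k=3$, the integral would be zero.

\emph{Part iv).} If $N$ is an integer, the design is tiled. Otherwise, let $n=\lfloor N\rfloor\geq1$. Then $M=n+1$, and part ii) covers $k\leq2n$. It remains to find a reversing polynomial of degree $2n+1$. Use the variable $t=(z-\zl)/w$, so that the pooled support is $[0,N]$ and the ranges are $[t,t+1]$ for $t\in[0,N-1]$.

Write $\Delta P(t)\equiv P(t+1)-P(t)$. Every polynomial $Q$ equals $\Delta P$ for a polynomial $P$ of one higher degree, unique up to a constant. Define $\sigma(Q)\equiv P(N)-P(0)$. We need a polynomial $Q$ of degree $2n$ with $Q\geq0$ on $[0,N-1]$ and $\sigma(Q)<0$. The corresponding $P$ is then reversing.

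Reading binomial coefficients as polynomials, let
\[
G(t)\equiv\binom{t}{n}\binom{N+n-2-t}{n}.
\]
This polynomial has degree $2n$, and its leading coefficient has sign $(-1)^{n}$. It vanishes at $0,\dots,n-1$ and at $N-1,\dots,N+n-2$. Hence $\Delta^{n-1}G$ has degree $n+1$ and vanishes at $0$ and $N-1$. We can therefore write
\[
\Delta^{n-1}G(t)=t(N-1-t)R(t),
\]
where $R$ has degree $n-1$ and a leading coefficient of sign $(-1)^{n-1}$. In particular, $\kappa\equiv(-1)^{n-1}\Delta^{n-1}R$ is a positive constant. Set
\[
Q(t)\equiv R(t)\,\Delta^{n-1}G(t)=t(N-1-t)R(t)^{2},
\]
which has degree $2n$ and is nonnegative on $[0,N-1]$.

To compute $\sigma(Q)$, note that $\Delta(AB)=A\,\Delta B+B(\cdot+1)\,\Delta A$ for polynomials $A$ and $B$. If $B(0)=B(N)=0$, it follows that
\begin{equation}
\sigma(A\,\Delta B)=-\sigma\left(B(\cdot+1)\,\Delta A\right)\qquad\text{and}\qquad\sigma\left(B(\cdot+1)\right)=\sigma(B).\label{eq:parts}
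\end{equation}
Apply the first identity for $i=0,\dots,n-2$ with $A=\Delta^{i}R$ and $B=(\Delta^{n-2-i}G)(\cdot+i)$. This is allowed because $B(0)$ is a linear combination of $G(i),\dots,G(n-2)$ and $B(N)$ is a linear combination of $G(N+i),\dots,G(N+n-2)$, all of which are zero. Then apply the second identity with $B=G(\cdot+i)$ for the same values of $i$. (No step is needed when $n=1$.) We obtain
\[
\sigma(Q)=\kappa\,\sigma\left(G(\cdot+n-1)\right)=\kappa\,\sigma(G).
\]

Now hold $n$ fixed and let $N$ vary. Since $G$ is a polynomial in $(t,N)$, $\sigma(G)$ is a polynomial in $N$. When $N$ is a positive integer,
\[
\sigma(G)=\sum_{t=0}^{N-1}G(t)=\sum_{t=0}^{N+n-2}\binom{t}{n}\binom{N+n-2-t}{n}=\binom{N+n-1}{2n+1}.
\]
The second equality adds only zero terms. The third counts the $(2n+1)$-element subsets of $\{1,\dots,N+n-1\}$ by their middle element. Two polynomials that agree at all positive integers are equal, so for every real $N$,
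\[
\sigma(G)=\frac{(N+n-1)(N+n-2)\cdots(N-n)(N-n-1)}{(2n+1)!}.
\]
For $n<N<n+1$, the last factor is negative and all the others are positive. Thus $\sigma(Q)<0$.
\end{proof}

\begin{proof}
(Theorem \ref{t:any}.) \emph{Part i).} The cells and weights exist by Lemma \ref{l:rev}. Under Assumption \ref{a:add}, the $i$th ratio in $\theta$ is the average of $K'$ over $I_{x_{i}}$. So (\ref{eq:mom}) gives $\theta=\tL$ when $K'$ has degree at most $k-1$. Under Assumption \ref{a:iv} alone, the numerator of the ratio is $\E[\beta(S(b_{x_{i}})-S(a_{x_{i}}))\mid X=x_{i}]$ and the denominator is $\E[S(b_{x_{i}})-S(a_{x_{i}})\mid X=x_{i}]$. Under extreme-pair monotonicity, their ratio is $\LATE_{x_{i}}$.

\emph{Part ii).} By Lemma \ref{l:rev} or Theorem \ref{t:free}, there is a reversing $K$ in the relevant class. Normalize it as in the proof of Lemma \ref{l:rev} and take populations A and B from Lemma \ref{l:pop}. In both, add a constant $\eta\in(0,-\tL)$ to $Y(1)$. This replaces $Y$ with $Y+\eta D$ and $K(z)$ with $K(z)+\eta z$. The two populations still have the same data, and $K$ stays in its class. Population A is a Roy population with $\E[\beta\mid\zl<U\leq\zu]<0$, so the estimand is negative there. It is then also negative in population B, which satisfies extreme-pair monotonicity and has $\beta\geq\eta$.
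\end{proof}

\begin{proof}
(Proposition \ref{p:latt}.) Under the first condition, (\ref{eq:diff}) gives $K(z)\geq K(a_{x})$ for all $z\in I_{x}$. Let $z^{*}$ be the smallest minimizer of $K$ on $[\zl,\zu]$, and suppose $z^{*}>\zl$. Some range in a finite cover contains points arbitrarily close to $z^{*}$ on its left, so $a_{x}<z^{*}\leq b_{x}$ for some $x$. Then $K(a_{x})\leq K(z^{*})$, which contradicts the choice of $z^{*}$. Thus $K\geq K(\zl)$ everywhere, so $\tT\geq0$ and $\tL\geq0$. Under the second condition, the same argument applied to the largest maximizer gives $K\leq K(\zu)$.
\end{proof}

\begin{proof}
(Proposition \ref{p:int}.) Let $\langle K'\rangle_{I}$ denote the average of $K'$ over $I$. Under extreme-pair monotonicity, $\LATE_{x}=\delta(x)+\langle K'\rangle_{I_{x}}$. The estimand therefore equals
\[
\E[\LATE_{X}]+\left(\langle K'\rangle_{[\zl,\zu]}-\E\left[\langle K'\rangle_{I_{X}}\right]\right).
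\]
If the moments match, the term in parentheses is zero and the estimand is weakly causal. Otherwise, choose $K$ of degree at most $k$ that makes this term negative, and set $\delta(x)=-\langle K'\rangle_{I_{x}}$. The functions $K_{x}(z)\equiv\delta(x)z+K(z)$ are uniformly Lipschitz and satisfy $K_{x}(b_{x})=K_{x}(a_{x})$. Multiply them by a common small positive constant and subtract their minima. In each cell $x$, use population B of Lemma \ref{l:pop} for $K_{x}$. The resulting population satisfies (\ref{eq:int}), extreme-pair monotonicity, and $\beta\geq0$. It has $\LATE_{x}=0$ in every cell, so the estimand is negative.
\end{proof}

\end{document}
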